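\documentclass{amsart}
\usepackage{amsmath,amssymb,hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\numberwithin{equation}{section}

\newcommand{\Sym}{{\tt Sym}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\sgn}{\mathrm{sgn}}
\newcommand{\trace}{\mathrm{Tr}}
\newcommand{\F}{\mathbb{F}}

\begin{document}

\title[Bounds for permutation codes]{Bounds for short permutation codes without semidefinite programming}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give short proofs, checkable by hand, that the maximum size $M(n,d)$ of a
permutation code satisfies $M(7,4)\le 518$, $M(7,5)\le 134$ and
$M(6,5)\le 24$. These imply the bounds $535$, $134$ and $25$ that Bogaerts
and Dukes computed by semidefinite programming. For length seven, we combine
Delsarte's inequalities with the fact that a product of two consecutive
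integers is nonnegative. For length six, we count partial transversals in
the two Latin squares of order five.
\end{abstract}

\maketitle
\hrule

\section{Introduction and notation}

Write $\Sym(n)$ for the group of permutations of $[n]=\{1,\dots,n\}$. Two
permutations $\phi,\psi$ are at \emph{Hamming distance} $d$ if they differ in
exactly $d$ positions, that is, if the quotient $\phi^{-1}\psi$ moves $d$
points. An $(n,d)$-\emph{permutation code} is a set $\Gamma\subseteq\Sym(n)$
whose members, the \emph{codewords}, are pairwise at distance at least $d$.
The largest size of such a code is $M(n,d)$. Subsets of codes are codes, so
an upper bound follows once a single size is excluded.

A codeword is determined by any $n-d+1$ of its values, whence
$M(n,d)\le n!/(d-1)!$. Tarnanen \cite{T} went further by applying Delsarte's
linear programming (LP) method \cite{Del} to the characters of $\Sym(n)$, and
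Dukes and Sawchuck \cite{DS} developed this for $d=4$. Bogaerts and Dukes
\cite{BD} then brought semidefinite programming (SDP) to the problem. For
$n=7$, their argument enumerates $4043$ orbits on pairs of permutations,
block-diagonalizes an algebra of that dimension, and solves the resulting
program by computer. Their main result is the improvement of three LP bounds
on $M(n,d)$, shown in Table~\ref{summary}. Every other bound on $M(n,d)$ in
their tables equals $n!/(d-1)!$. We recover all three improvements, two of
them in stronger form.

\begin{thm}
\label{main}
$M(7,4)\le 518$, $M(7,5)\le 134$ and $M(6,5)\le 24$.
\end{thm}

\begin{table}[ht]
$$\begin{array}{|c|c|c|c|}
\hline
(n,d) & \text{LP} & \text{SDP} & \text{Theorem~\ref{main}}\\
\hline
(7,4) & 543 & 535 & 518\\
(7,5) & 140 & 134 & 134\\
(6,5) & 30 & 25 & 24\\
\hline
\end{array}$$
\caption{Upper bounds on $M(n,d)$; the LP and SDP values are from \cite{BD}.}
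\label{summary}
\end{table}

We know of no earlier bound on $M(7,4)$ below $535$, nor of an earlier proof
of that bound by hand. In the other two cases, exhaustive methods give more:
Kl{\o}ve's classification \cite{K} shows $M(6,5)=18$, and a branch and bound
search by Montemanni, Barta and Smith \cite{MBS} shows $M(7,5)\le 122$. What
we offer in those cases is a short proof. The weaker statement $M(6,5)<30$
is equivalent to the nonexistence of a projective plane of order six, for
which short proofs exist, notably those of Stinson \cite{S} and of Matolcsi
and Weiner \cite{MW}. An embedding theorem of Bierbrauer and Metsch \cite{BM}
then gives $M(6,5)\le 27$. The tables of \cite{BD} also treat distance sets
other than $\{d,\dots,n\}$, and we make no claim about those entries.

A cycle type is written as the list of cycle lengths exceeding one, and
$c_i(\phi)$ is the number of $i$-cycles of $\phi$. The irreducible character
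belonging to a partition $\lambda$ is $\chi_\lambda$, and $\sgn\cdot\chi_\lambda$
belongs to the conjugate partition. A class function $\theta$ is a character
precisely when all the inner products $\langle\theta,\chi_\lambda\rangle$ are
nonnegative integers. Beyond basic character theory, we quote Young's rule
and part of the character table of $\Sym(7)$, both found in \cite{JK}. We
also quote the classical fact that there are exactly two Latin squares of
order five up to permuting rows, columns and symbols; see \cite{MMM}.

\section{Characters and integrality}

For $\Gamma\subseteq\Sym(n)$ and a class function $\theta$, put
$$S(\theta)=\sum_{\phi,\psi\in\Gamma}\theta(\phi^{-1}\psi).$$
This is linear in $\theta$, and $S(1)=|\Gamma|^2$.

\begin{lemma}
\label{key}
Let $\Gamma\subseteq\Sym(n)$ have size $m$.
\begin{enumerate}
\item[(a)] If $\theta$ is a character, then $S(\theta)\ge 0$.
\item[(b)] If $\pi$ is the permutation character of an action of $\Sym(n)$ on
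$v$ points, then for every integer $k$,
$$S(\pi)\ge v\bigl((2k+1)m-k(k+1)v\bigr).$$
\end{enumerate}
\end{lemma}

\begin{proof}
For (a), take a unitary representation $\rho$ affording $\theta$, and let
$R=\sum_{\phi\in\Gamma}\rho(\phi)$. Then $S(\theta)=\trace(R^*R)\ge 0$.

For (b), let $N_{xy}$ be the number of codewords carrying the point $x$ to the
point $y$. These $v^2$ integers have sum $vm$. Since $S(\pi)$ counts the
triples $(\phi,\psi,x)$ with $\phi,\psi\in\Gamma$ and $\phi x=\psi x$, we have
$S(\pi)=\sum_{x,y}N_{xy}^2$. Now sum the inequality
$(N_{xy}-k)(N_{xy}-k-1)\ge 0$ over all $x,y$.
\end{proof}

Neither idea is new. Part (a) is Delsarte's inequality for $\Sym(n)$
\cite{Del,T}, proved as in \cite{MW}. Part (b) is the second moment count
familiar from Johnson's bounds \cite{J}. The use of integrality at a fixed
code size to sharpen the LP bound goes back at least to \cite{BBMOS}. The
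closest work is that of Tseng and Yu \cite{TY}, who add the analogue of (b)
for cosets of a subspace of $\F_2^n$ to the LP for binary codes; they credit
an equivalent inequality to Chen, Zhu and Long \cite{CZL}. Integer counts in
cosets of subgroups of $\Sym(n)$ are used for the Kendall metric in
\cite{ABJ}. Our contribution in the next two sections is the choice of
actions and class functions.

\section{Distance four in $\Sym(7)$}

One action is enough here. Let $\pi$ be the permutation character of
$\Sym(7)$ on the $210$ ordered triples of distinct points. Define also
$$f(\phi)=840\cdot
\begin{cases}
11 & \text{if $\phi=\id$},\\
1 & \text{if $\phi$ is a transposition or a $3$-cycle},\\
0 & \text{otherwise}.
\end{cases}$$

\begin{lemma}
\label{char}
The class function $f+3-20\pi$ is a character of $\Sym(7)$.
\end{lemma}

\begin{proof}
There are $21$ transpositions and $70$ three-cycles, and $7!=6\cdot 840$.
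Hence every character $\chi$ satisfies
$$\langle f,\chi\rangle=
\frac{11\chi(\id)+21\chi((12))+70\chi((123))}{6}.$$
By Young's rule, $\langle\pi,\chi_\lambda\rangle$ is the number of ways to
grow the diagram of $\lambda$ from a row of four boxes, adding one box at a
time and keeping a Young diagram throughout. It vanishes when
$\lambda_1\le 3$. Table~\ref{four} records the results.

\begin{table}[ht]
$$\begin{array}{|c|rrrrrrrr|}
\hline
\lambda & 7 & 61 & 52 & 511 & 43 & 421 & 4111 & 331\\
\hline
\chi_\lambda(\id)   & 1 & 6 & 14 & 15 & 14 & 35 & 20 & 21\\
\chi_\lambda((12))  & 1 & 4 & 6 & 5 & 4 & 5 & 0 & 1\\
\chi_\lambda((123)) & 1 & 3 & 2 & 3 & -1 & -1 & 2 & -3\\
\hline
\langle f,\chi_\lambda\rangle   & 17 & 60 & 70 & 80 & 28 & 70 & 60 & 7\\
\langle \pi,\chi_\lambda\rangle & 1 & 3 & 3 & 3 & 1 & 2 & 1 & 0\\
\hline
\langle f,\sgn\cdot\chi_\lambda\rangle & 10 & 32 & 28 & 45 & 0 & 35 & 60 & 0\\
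\hline
\end{array}$$
\caption{Multiplicities of irreducible characters in $f$ and $\pi$.}
\label{four}
\end{table}

The trivial character has multiplicity $17+3-20=0$ in $f+3-20\pi$. In every
other column, $\langle f,\chi_\lambda\rangle\ge 20\langle\pi,\chi_\lambda\rangle$.
The seven unlisted partitions of $7$ are conjugates of listed ones and have
first part at most $3$. Their characters therefore do not occur in $\pi$, and
the last row shows that their multiplicities in $f$ are nonnegative integers.
\end{proof}

\begin{prop}
$M(7,4)\le 518$.
\end{prop}

\begin{proof}
Let $\Gamma$ be a $(7,4)$-permutation code of size $m$. No quotient of
codewords is a transposition or a $3$-cycle, so $S(f)=9240m$.
Lemma~\ref{key}(b) with $k=2$ gives $S(\pi)\ge 210(5m-1260)$. By
Lemmas~\ref{key}(a) and~\ref{char},
\begin{align*}
0\le S(f+3-20\pi) &\le 9240m+3m^2-4200(5m-1260)\\
&=3(m^2-3920m+1764000).
\end{align*}
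At $m=519$ the right side is $-3357$, so no code of that size exists.
\end{proof}

\section{Distance five in $\Sym(7)$}

This time we use three actions. Below, $i,j$ are points of $[7]$ and $P$ is a
$2$-subset of $[7]$. A permutation acts on $\varepsilon\in\{1,-1\}$ through
multiplication by its sign.
$$\begin{array}{l|c|l}
\text{objects} & v & \text{permutation character}\\
\hline
(i,P),\ i\notin P & 105 & \pi_1=c_1\bigl((c_1-1)(c_1-2)/2+c_2\bigr)\\[2pt]
(i,j),\ i\ne j & 42 & \pi_2=c_1(c_1-1)\\[2pt]
(P,\varepsilon) & 42 & \pi_3=(1+\sgn)\bigl(c_1(c_1-1)/2+c_2\bigr)
\end{array}$$
We also need the irreducible characters
\begin{align*}
\chi_{61}&=c_1-1, & \chi_{511}&=\tfrac12(c_1-1)(c_1-2)-c_2,\\
\chi_{52}&=\tfrac12c_1(c_1-3)+c_2, &
\chi_{43}&=\tfrac16c_1(c_1-1)(c_1-5)+(c_1-1)c_2+c_3.
\end{align*}
From these, form the characters
$$\eta=\chi_{52}+5\chi_{511}+\sgn\cdot(2\chi_{61}+4\chi_{52}+4\chi_{43})
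\quad\text{and}\quad g=3\pi_1+4\pi_2+\pi_3+\eta.$$
Table~\ref{five} evaluates them at the identity and on the ten cycle types
that move at least five points.

\begin{table}[ht]
$$\begin{array}{|c|r|rrrrrrrrrr|}
\hline
 & \id & 32 & 5 & 222 & 33 & 42 & 6 & 322 & 43 & 52 & 7\\
\hline
\sgn       & 1 & -1 & 1 & -1 & 1 & 1 & -1 & 1 & -1 & -1 & 1\\
\chi_{61}  & 6 & 1 & 1 & 0 & 0 & 0 & 0 & -1 & -1 & -1 & -1\\
\chi_{52}  & 14 & 0 & -1 & 2 & -1 & 0 & -1 & 2 & 0 & 1 & 0\\
\chi_{511} & 15 & -1 & 0 & -3 & 0 & -1 & 0 & -1 & 1 & 0 & 1\\
\chi_{43}  & 14 & 1 & -1 & 0 & 2 & 0 & 0 & -1 & 1 & -1 & 0\\
\hline
\eta  & 213 & -11 & -7 & -21 & 3 & -5 & 3 & -1 & 3 & 3 & 3\\
\pi_1 & 105 & 2 & 0 & 3 & 0 & 1 & 0 & 0 & 0 & 0 & 0\\
\pi_2 & 42 & 2 & 2 & 0 & 0 & 0 & 0 & 0 & 0 & 0 & 0\\
\pi_3 & 42 & 0 & 2 & 0 & 0 & 2 & 0 & 4 & 0 & 0 & 0\\
\hline
g & 738 & 3 & 3 & -12 & 3 & 0 & 3 & 3 & 3 & 3 & 3\\
\hline
\end{array}$$
\caption{Character values on the possible quotients in a $(7,5)$-code.}
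\label{five}
\end{table}

\begin{prop}
$M(7,5)\le 134$.
\end{prop}

\begin{proof}
Suppose $\Gamma$ is a $(7,5)$-permutation code of size $135$. By
Table~\ref{five}, $g\le 3$ on every quotient of distinct codewords, so
$$S(g)\le 135\,(738+3\cdot 134)=153900.$$
Lemma~\ref{key}(b), with $k=1$ for $\pi_1$ and $k=3$ for $\pi_2,\pi_3$, gives
$$S(\pi_1)\ge 105\,(405-210)=20475,\qquad
S(\pi_2),\,S(\pi_3)\ge 42\,(945-504)=18522.$$
Since $S(\eta)\ge 0$ by Lemma~\ref{key}(a), we obtain
$S(g)\ge 3\cdot 20475+5\cdot 18522=154035$, a contradiction.
\end{proof}

\section{Latin squares and a bound for $\Sym(6)$}

A \emph{near-transversal} of a Latin square of order five is a set of four
cells, no two of which share a row, a column or a symbol.

\begin{lemma}
\label{latin}
In a Latin square of order five, a family of near-transversals pairwise
sharing at most one cell has at most $19$ members.
\end{lemma}

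\begin{proof}
Let $L_1(x,y)=y-x$ on $\F_5$. With $\F_4=\{0,1,\omega,\omega^2\}$, define
$L_2$ on $\F_4\cup\{*\}$ as follows. Every diagonal entry is $*$, and for
distinct $x,y\in\F_4$ we set $L_2(x,y)=\omega^2x+\omega y$ and
$L_2(x,*)=L_2(*,x)=x$:
$$\begin{array}{c|ccccc}
L_2 & 0 & 1 & \omega & \omega^2 & *\\
\hline
0        & * & \omega & \omega^2 & 1 & 0\\
1        & \omega^2 & * & 0 & \omega & 1\\
\omega   & 1 & \omega^2 & * & 0 & \omega\\
\omega^2 & \omega & 0 & 1 & * & \omega^2\\
{*}      & 0 & 1 & \omega & \omega^2 & *
\end{array}$$
Only $L_2$ has a $2\times 2$ Latin subsquare. So $L_1$ and $L_2$ represent
the two classes of squares of order five, and it suffices to treat them.

In $L_1$, regard cells as points of the plane $\F_5^2$. Any two cells of a
near-transversal $\{A,B,C,D\}$ determine a slope in $\{2,3,4\}$. If no three
are collinear, then each slope occurs on exactly two of the six pairs, and
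$AB\parallel CD$, $AC\parallel BD$, $AD\parallel BC$. This is a parallelogram
with parallel diagonals, which is impossible in odd characteristic. So three
of the cells lie on a line. The fourth lies on it too, since otherwise it
would determine three further slopes. There are $15$ lines with slope in
$\{2,3,4\}$, and two near-transversals on one line share at least three
cells. The family thus has at most $15$ members.

In $L_2$, call a cell $(x,y)$ \emph{inner} if $x,y\in\F_4$ and $x\ne y$.
Consider two kinds of near-transversal.
\begin{enumerate}
\item[(i)] \emph{Those containing three inner cells.} Inner cells joined by
slope $\omega$ have equal symbols, so only the slopes $1$ and $\omega^2$ occur
among the three. Two of the three pairs have equal slope, and the cells are
therefore collinear. Leaving out the diagonal, $\F_4^2$ has seven lines with
these slopes. Two triples on one line share at least two cells, so the family
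has at most $7$ members of this kind.
\item[(ii)] \emph{Those containing cells $(x,*)$ and $(*,y)$ with
$x,y\in\F_4$.} Here $x\ne y$, as the symbols differ. Each such pair of cells
is used at most once, so the family has at most $12$ members of this kind.
\end{enumerate}
It remains to rule out a near-transversal of neither kind. It would have at
least two cells that are not inner. Each of these has $*$ as its row, its
column or its symbol, so none of them is $(*,*)$. As (ii) fails, there are
exactly two, namely $(a,a)$ and one of $(b,*)$, $(*,b)$, for distinct
$a,b\in\F_4$.

Now $L_2$ is preserved when an invertible affine map of $\F_4$, fixing $*$, is
applied to rows, columns and symbols at once. It is also preserved by
transposing and then applying $t\mapsto t^2$ in the same way. We may
therefore take the two cells to be $(0,0)$ and $(1,*)$. The two inner cells
then lie in rows $\omega$ and $\omega^2$, and avoid column $0$ and symbol $1$.
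This forces first $(\omega^2,1)$ and then $(\omega,\omega^2)$. Both carry the
symbol $0$, a contradiction.
\end{proof}

\begin{prop}
$M(6,5)\le 24$.
\end{prop}

\begin{proof}
Suppose $\Gamma$ is a $(6,5)$-permutation code of size $25$, so that distinct
codewords agree in at most one position. Some five codewords take the same
value at $6$, and after multiplying $\Gamma$ on the left we may assume that
they fix $6$. They agree nowhere else, so their graphs partition
$[5]\times[5]$ into the symbol classes of a Latin square.

None of the other $20$ codewords fixes $6$, for it would then agree with one
of the five at both $1$ and $6$. The graph of each therefore has exactly four
cells in $[5]\times[5]$. These lie in different symbol classes, and so form a
near-transversal. We obtain $20$ near-transversals pairwise sharing at most
one cell, contrary to Lemma~\ref{latin}.
\end{proof}

This completes the proof of Theorem~\ref{main}.

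\section{Concluding remarks}

Table~\ref{four} also shows that $f-17$ is a character. By itself this gives
$17m^2\le 9240m$, which is the LP bound $M(7,4)\le 543$. The step from $543$
to $518$ is thus due entirely to integrality. Indeed, Lemma~\ref{key}(a)
gives $S(\pi)\ge m^2$ for a permutation character of degree $v$, whereas part
(b) with $k=\lfloor m/v\rfloor$ gives $S(\pi)\ge m^2+r(v-r)$, where $r=m-kv$.

We chose the actions to keep the verification short, and do not claim that the
resulting bounds are the best this method allows. Each action supplies a
constraint that is linear in the LP variables once $m$ is fixed. It would be
interesting to try such constraints for $n\ge 8$ and for general distance
sets, or to add them to the semidefinite program of \cite{BD}.

\end{document}
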